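# Optimal Guarantees for Novel Class Detection Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the detection of a novel class when the familiar part of the population also shifts. Suppose that events of source probability at most β change by at most ε/2. The best known guarantee, due to Wald and Saria, bounds the excess risk by 4ε + 2γ plus square-root sampling terms. Here γ is the gap between β and the source false positive rate of the best hypothesis.

We give a randomized rule that lowers 4ε + 2γ to 2ε + γ, and prove that no learner can lower either coefficient further. For VC classes we also determine how much data the guarantee needs. The source sample size has a threshold, whose leading constant we find, and below it no learner does appreciably better than chance. The target error decays at a fast rate without any margin condition, and we match this rate with a lower bound.

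## 1 INTRODUCTION

A deployed model can meet two kinds of change at once. A group that was absent from its training data appears, and the familiar groups change in frequency or character. A hospital that sees a new disease, for instance, is also likely to see a different mix of its usual patients. A useful monitor should flag the first change and tolerate the second.

The manuscript *Discovering Novel Subgroups Under Distribution Shift With Constrained Learning*, published as Wald and Saria [2023], showed that this is possible when rare events stay rare. Its rule flags as much new data as it can, subject to a budget β of false alarms on old data. Its main result (Theorem 3.3 of the manuscript) is, to our knowledge, still the best general guarantee under this assumption. The later analysis of Chaudhari et al. [2026] concerns a linear-Gaussian model. Part of the bound does not vanish with more data, and no matching lower bound accompanies it.

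We determine what the assumption really allows. Our contributions are these:

- We halve the non-vanishing part of the bound, for every hypothesis class. The new expression is optimal up to a factor 1 − β − ε/2, even with infinite data. Learners that must output a member of the class cannot attain it.
- We identify the source sample size needed for classes of VC dimension d. For small β it is $(1\pm o(1))\,d\ln(1/\beta)/D(\beta-\gamma\|\beta)$, where D is the Poisson relative entropy. The lower bound applies to all learners.
- We replace the target term $\sqrt{d/m}$, for m target examples, by $\tilde O(\sqrt{(\beta+\varepsilon)d/m}+d/m)$. The rule does not need to know ε. We also determine the logarithmic factors of the optimal rate.

## 2 PROBLEM SETTING

We identify a binary classifier with the set it flags and write $Pf=\mathbb E_{x\sim P}f(x)$. A *detector* is a function $f:\mathcal X\to[0,1]$, which flags x with probability f(x). The usual measurability conventions apply, and C denotes an absolute constant that may change between lines.

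**Definition 2.1** (after Wald and Saria [2023]). A novel class detection problem consists of a source distribution P and a target distribution $Q=\bar\alpha Q_0+\alpha Q_1$, where $\alpha\in[0,1]$ and $\bar\alpha=1-\alpha$. Here $Q_0$ is the shifted familiar population and $Q_1$ is the novel class. The learner sees n i.i.d. points from P and, independently, m from Q, with empirical measures $\hat P,\hat Q$. The risk of a detector is

$$R(f)=\bar\alpha\,Q_0f+\alpha\,Q_1(1-f)=\alpha-Qf+2\bar\alpha\,Q_0f. \tag{1}$$

Given a class $\mathcal H$ of binary classifiers, let $h^*$ be a minimizer of R over $\mathcal H$ and put $\beta^*=Ph^*$. The excess risk is $\mathcal E(f)=R(f)-R(h^*)$.

### 2.1 GUARANTEES UNDER OTHER ASSUMPTIONS

**No shift.** When $Q_0=P$, Blanchard et al. [2010] reduce the task to Neyman–Pearson classification. For that problem, Kalan and Kpotufe [2024] show that learners returning a member of $\mathcal H$ have rate $\tilde\Theta(\sqrt{d/m})$, except for very special classes.

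**Bounded weight ratios.** Mansouri and Ben-David [2025] give nearly tight bounds for realizable positive-unlabelled learning under a bounded weight ratio. They also give agnostic bounds in terms of the overall similarity of the distributions, and show that an unknown α prevents vanishing excess risk even without shift. The assumption studied here requires neither realizability nor any control of common events.

## 3 RARE EVENTS AND AN OPTIMAL ERROR BOUND

We keep the assumption of Wald and Saria [2023] unchanged. In their notation it reads $d_{\mathcal H,\beta}(P\|Q_0)\le\varepsilon_{\rm shift}$.

**Assumption 3.1.** For a known $\beta\in(0,1)$ and some $\varepsilon\in[0,1)$, every $h\in\mathcal H$ with $Ph\le\beta$ satisfies $|Q_0h-Ph|\le\varepsilon/2$.

Put $\gamma=\beta-\beta^*$ and $\tau=\beta+\varepsilon/2$. Let $\mathfrak R_S,\mathfrak R_T$ be the source and target Rademacher complexities of $\mathcal H$, in the normalization of Bartlett and Mendelson [2002] for ±1-valued classifiers. Define

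$$v_S=\sqrt{\ln(1/\delta)/(2n)},\qquad u_S=\mathfrak R_S/2+v_S,$$

and define $v_T,u_T$ likewise with m. For the maximizer $\hat h$ of $\hat Qh$ subject to $\hat Ph\le\beta$, the earlier theorem states that with probability $1-4\delta$,

$$\mathcal E(\hat h)\le 4\varepsilon+2\gamma+\mathfrak R_S+\mathfrak R_T+2(v_S+v_T). \tag{2}$$

We will replace $4\varepsilon+2\gamma$ by

$$B=\bar\alpha\big(\varepsilon+\min\{\varepsilon,2\beta^*\}+\gamma\big)\le 2\varepsilon+\gamma .$$

### 3.1 A PADDED LEARNING RULE AND ITS GUARANTEE

The constrained rule will spend its whole budget for an arbitrarily small gain in recall. Flagging points at random can be a better use of that budget. We therefore compare hypotheses only after padding each of them with random flags.

Suppose the source sample provides a subclass $\hat{\mathcal H}$ and upper confidence bounds $U(h)\le\beta$ on $Ph$ for $h\in\hat{\mathcal H}$. Define

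$$\theta_h=\frac{\beta-U(h)}{1-U(h)},\qquad f_h=h+\theta_h(1-h),\qquad \hat h\in\arg\max_{h\in\hat{\mathcal H}}\hat Qf_h. \tag{3}$$

Randomizing to exhaust a level is the classical Neyman–Pearson device. The rule amounts to minimizing $(1-\hat Qh)/(1-U(h))$, a ratio of the kind Blanchard et al. [2010] use to estimate α.

For VC classes we use the notation

$$D(a\|b)=a\ln(a/b)-a+b,\qquad L(r)=d\ln(e/r)+\ln(1/\delta).$$

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\delta\in(0,1/4)$.*

*(i) Let $\mathcal H$ be any class and suppose $\gamma\ge u_S+v_S$. Apply (3) with $U(h)=\hat Ph+u_S$ and $\hat{\mathcal H}=\{h:U(h)\le\beta\}$. With probability at least $1-4\delta$,*

$$\mathcal E(f_{\hat h})\le B+\tfrac12(\mathfrak R_S+\mathfrak R_T)+2(v_S+v_T). \tag{4}$$

*(ii) For each $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. Let $\mathcal H$ have VC dimension at most d, with $1\le d\le m$. Suppose $\beta^*<\beta\le1/2$ and*

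$$n\,D(\beta^*\|\beta)\ge(1+\zeta)\,d\ln(1/\beta)+C_\zeta\big(d+\ln(1/\delta)\big). \tag{5}$$

*With probability at least $1-4\delta$, the output F of Algorithm 1 (Section 4) satisfies*

$$\mathcal E(F)\le B+\min\Big\{\gamma,\,C\sqrt{\tfrac{\beta L(\beta)}{n}}\Big\}+C\sqrt{\frac{\tau L(\tau)}{m}}+C\,\frac{d\ln(em/d)+\ln(1/\delta)}{m}. \tag{6}$$

*Neither rule uses α, ε or $\beta^*$.*

All proofs are in Appendix A.

**Takeaways from Theorem 3.2.** Part (i) at least halves every term of (2) except the confidence term. It asks for $\gamma\ge u_S+v_S$, whereas (2) was stated for $\gamma\ge u_S$. Some such correction is needed: Appendix A.6 shows that no learner satisfies (2) under the weaker condition.

Part (ii) changes the rates as well. Take $\beta^*=0$, so that (5) allows $\beta=\tilde O(d/n)$. Then (6) becomes

$$\bar\alpha\varepsilon+\tilde O\big(\sqrt{\varepsilon d/m}+d/n+d/m\big),$$

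however large $R(h^*)$ is. By comparison, (2) gives $4\varepsilon+O(\sqrt{d/n}+\sqrt{d/m})$. The new ε can also be much smaller, since it concerns events of probability $\tilde O(d/n)$ instead of $\sqrt{d/n}$.

### 3.2 MATCHING LOWER BOUNDS

For fixed β, say that a problem has *type* $(\alpha,\varepsilon,b)$ if its mixture proportion is α, it satisfies Assumption 3.1 with ε, and $\beta^*=b$. With $\ell=d\ln(e/\tau)/m$, define

$$\Delta(\tau)=\begin{cases}\sqrt{\tau\ell}&\text{if }\ell\le\tau,\\ \ell/\ln(e\ell/\tau)&\text{if }\ell>\tau.\end{cases}$$

**Theorem 3.3.** *Let $0\le b<\beta\le1/2$. The following statements cover all learners, including randomized ones that output arbitrary detectors.*

*(i) Let $\varepsilon\le\alpha<1$, $b<b'\le\beta$ and $\xi\ge0$. There is a class of VC dimension at most 3 for which the following holds, even if P and Q are known. A learner with $\mathbb E\mathcal E\le\xi$ on all problems of type $(1,0,b')$ has, on some problem of type $(\alpha,\varepsilon,b)$,*

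$$\mathbb E\mathcal E\ge(1-\tau)\,\bar\alpha\big(\varepsilon+\min\{\varepsilon,2b\}+b'-b\big)-\xi .$$

*(ii) For $\alpha,\zeta\in(0,1)$ there are $c,\tau_0>0$, depending only on α and ζ, with the following property. Let $2\le d\le m$ and $0<\tau_*:=b+\varepsilon/2\le\tau_0$. There is a class of VC dimension at most d on which every learner, even one that knows P, α and ε, has*

$$\mathcal E\ge(1-\zeta)\,\bar\alpha\big(\varepsilon+\min\{\varepsilon,2b\}+c\,\Delta(\tau_*)\big)$$

*with probability at least $1-\zeta$ on some problem of type $(\alpha,\varepsilon,b)$. On that problem $\mathcal E\ge0$ always.*

*(iii) For $\zeta\in(0,1)$ there is $\beta_0>0$ with the following property. Let $\beta\le\beta_0$, $d\ge1$ and*

$$n\,D(b\|\beta)\le(1-\zeta)\,d\ln(1/\beta).$$

*There is a class of VC dimension at most d on which every learner, even one that knows Q, has $\mathbb ER\ge1/2-\zeta$ on some problem of type $(1/2,0,b)$ with $R(h^*)=b$.*

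**Takeaways from Theorem 3.3.** Consider any large-sample bound that, like (2), tends to zero when $\varepsilon=0$ and $\gamma\to0$. Letting $b'\uparrow\beta$ in (i) shows that it is at least $(1-\tau)B$ whenever $\varepsilon\le\alpha$. In particular, *a large-sample guarantee $c_1\varepsilon+c_2\gamma$ is achievable for all VC classes if and only if $c_1\ge2$ and $c_2\ge1$.*

Part (ii) shows that knowing α does not reduce the cost of the shift. It also matches the target terms of (6), for fixed α and δ, when $\ell\le\tau$ and b is close to β. Indeed, if $\ell\le\tau$ and $x=d/m$, then $x\ln(e/x)=\ell+x\ln(\tau/x)\le2\sqrt{\tau\ell}$. Section 4.1 treats $\ell>\tau$.

Part (iii) shows that the leading constant in (5) is exact.

## 4 AN ALGORITHM FOR VC CLASSES

Let $C_0$ and $K_\zeta$ be the constants of Lemmas A.2 and A.3. Put

$$w_k(r)=C_0\sqrt{rL(r)/k}\quad(0<r\le1),\qquad w_k(r)=w_k(1)\quad(r>1).$$

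The function $w_k$ is nondecreasing and $w_k(r)/\sqrt r$ is nonincreasing. Let $r_0>0$ be the unique solution of $w_m(r)=r/8$.

**Algorithm 1** (input: both samples, $\mathcal H$, β, δ, ζ)

1. *Screen.* Let $\hat b$ be the largest $b\in[0,\beta)$ with
$$nD(b\|\beta)\ge(1+\zeta/2)d\ln(1/\beta)+K_{\zeta/2}(d+\ln(1/\delta)).$$
Set $\hat{\mathcal H}=\{h:\hat Ph\le\hat b\}$. Return 0 if there is no such b or if $\hat{\mathcal H}$ is empty.
2. *Pad.* Compute $\hat h$ from (3) with $U(h)=\min\{\beta,\hat Ph+8w_n(\beta)\}$.
3. *Hedge.* Let $\hat g$ maximize $\hat Q(g\setminus\hat h)$ over $g\in\hat{\mathcal H}$, and call the maximum $\hat r$. If $\hat r<r_0$, return $F=f_{\hat h}$. Otherwise return
$$F=f_{\hat h}+\frac{4w_m(\hat r)}{\hat r}\,\mathbf 1_{\hat g\setminus\hat h}.$$

The last step produces the fast rate. Sampling noise can hurt $\hat h$ only if some competitor covers substantial target mass that $\hat h$ misses. At most τ of that mass is familiar, so flagging a little of it repays the sampling error. Audibert's [2007] star algorithm and the abstention rule of Bousquet and Zhivotovskiy [2021] use a second hypothesis in a similar spirit.

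Since U is a nondecreasing function of $\hat Ph$, we can find $\hat h$ among the solutions of the original constrained problem at levels $0,1/n,2/n,\dots$ up to $\hat b$. The algorithm therefore makes at most $n\beta+2$ calls to a solver for that problem.

### 4.1 VERY SMALL TARGET SAMPLES

When $\ell>\tau$, the last term of (6) can exceed $\Delta(\tau)$ by a logarithmic factor. A learner that knows ε can remove this factor. In this regime $B\le2\tau\le2\Delta(\tau)$.

**Proposition 4.1.** *Assume the conditions of Theorem 3.2(ii), with $\ell>\tau$ and $m\ge2d$. There is a learner, given τ, such that with probability at least $1-2\delta$ over the source sample, its expected excess risk over the target sample is at most $C\Delta(\tau)$.*

## 5 DISCUSSION, LIMITATIONS AND FUTURE WORK

Under the rare-events assumption, we have found the optimal coefficients for the shift and the slack, the source sample threshold, and the target rate.

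Our detectors are randomized. Appendix A.6 shows that members of $\mathcal H$, and mixtures of them, cannot improve the coefficient 2 on γ. The results are statistical: we assume an exact solver and report no experiments. We do not claim optimality of the dependence on δ, or of the source term in (6), which never exceeds γ.

The lower bounds are worst-case over classes, and they use the fact that Assumption 3.1 constrains only sets in $\mathcal H$. If it is imposed on all measurable sets, fewer source examples may suffice. Finding the threshold in that setting is a natural next step.

## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.
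- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- S. Chaudhari, Y. Wald, and S. Saria. Open-set domain adaptation under background distribution shift: challenges and a provably efficient solution. *TMLR*, 2026.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 2014.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- M. Kalan and S. Kpotufe. Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560, 2024.
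- J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 1992.
- Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.
- Y. Wald and S. Saria. Birds of an odd feather: guaranteed out-of-distribution (OOD) novel category detection. *UAI*, 2023.

## A PROOFS

Throughout, $\eta=\varepsilon/2$.

### A.1 PADDING AND THE PROOF OF THEOREM 3.2(i)

**Lemma A.1.** *Suppose $h^*\in\hat{\mathcal H}$ and $Ph\le U(h)\le\beta$ on $\hat{\mathcal H}$. Then every $h\in\hat{\mathcal H}$ satisfies*

$$\mathcal E(f_h)\le B+\big(U(h^*)-\beta^*\big)+Q(f_{h^*}-f_h).$$

*Proof.* Assumption 3.1 gives

$$Q_0f_h\le\theta_h+(1-\theta_h)(U(h)+\eta)\le\beta+\eta .$$

Let $\theta=\theta_{h^*}$ and $y=Q_0h^*$. Since $Q\ge\bar\alpha Q_0$, we have $Qf_{h^*}-Qh^*\ge\bar\alpha\theta(1-y)$. By (1),

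$$\mathcal E(f_h)\le Q(f_{h^*}-f_h)+\bar\alpha\big[2\beta+2\eta-2y-\theta(1-y)\big].$$

The bracket decreases in y, and $y\ge y_0:=\beta^*-\min\{\eta,\beta^*\}$. Since $y_0\le U(h^*)$, we have $\theta(1-y_0)\ge\beta-U(h^*)$. So the bracket is at most

$$\varepsilon+\min\{\varepsilon,2\beta^*\}+\gamma+U(h^*)-\beta^*.\qquad\square$$

To prove part (i), apply symmetrization and McDiarmid's inequality, and Hoeffding's inequality for $h^*$. Each of the following holds with probability at least $1-\delta$:

$$\sup_h(P-\hat P)h\le u_S,\quad(\hat P-P)h^*\le v_S,\quad\sup_h(\hat Q-Q)h\le u_T,\quad(Q-\hat Q)h^*\le v_T .$$

The first two give $Ph\le U(h)$ and $U(h^*)\le\beta^*+u_S+v_S\le\beta$, so Lemma A.1 applies. The last two, with the optimality of $\hat h$, give

$$Q(f_{h^*}-f_{\hat h})\le(1-\theta_{h^*})(Q-\hat Q)h^*+(1-\theta_{\hat h})(\hat Q-Q)\hat h\le v_T+u_T .$$

This proves (4). ∎

### A.2 TWO CONCENTRATION LEMMAS

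Both lemmas follow from standard tools. Let $\mathcal G=\mathcal H\cup\{h\setminus h':h,h'\in\mathcal H\}$, which has VC dimension $O(d)$.

**Lemma A.2.** *There is an absolute constant $C_0\ge1$ such that, for k i.i.d. draws from any μ, the following holds with probability at least $1-\delta$. For all $r\in(0,1]$ with $w_k(r)\le r/8$, and all $g\in\mathcal G$ with $\min\{\mu g,\hat\mu g\}\le r$, we have $|\hat\mu g-\mu g|\le w_k(r)$.*

*Proof.* Li et al. [2001] prove the following for a class of VC dimension $d'$, with $\nu\le1/2$ and $a<1$. If $k\ge C(d'\ln(1/\nu)+\ln(1/\delta'))/(a^2\nu)$, then with probability at least $1-\delta'$ every g in the class satisfies

$$|\hat\mu g-\mu g|\le a(\hat\mu g+\mu g+\nu).$$

Apply this for each $\nu=2^{-j}$, $j\ge1$, with $\delta'=\delta\nu$ and the smallest permitted a, whenever that is below 1. Given r, choose ν with $\nu<r\le2\nu$. For $C_0$ large enough, $a\le w_k(r)/(6r)\le1/48$. Then $z=|\hat\mu g-\mu g|$ satisfies $z\le a(3r+z)$, so $z\le6ar\le w_k(r)$. □

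For $\rho\in[0,1]$ we have $D(\beta(1-\rho)\|\beta)=\beta\rho^2\psi(\rho)$, where $\psi(\rho)=\sum_{j\ge2}\rho^{j-2}/(j(j-1))$. The function ψ is uniformly continuous with values in $[1/2,1]$. Hence there is $t=t(\zeta)\in(0,1/2]$ such that for all $0\le b<\beta$,

$$\frac{(\beta-b)^2}{2\beta}\le D(b\|\beta)\le\frac{(\beta-b)^2}{\beta},\qquad D\big(b+t(\beta-b)\|\beta\big)\ge\Big(1-\frac\zeta4\Big)D(b\|\beta). \tag{7}$$

**Lemma A.3.** *For $\zeta\in(0,1)$ there is $K_\zeta$ with the following property. Suppose $0\le b<\beta\le1/2$ and*

$$E:=nD(b\|\beta)\ge(1+\zeta)d\ln(1/\beta)+K_\zeta(d+\ln(1/\delta)).$$

*Then with probability at least $1-\delta$, no $h\in\mathcal H$ has both $Ph>\beta$ and $\hat Ph\le b$.*

*Proof.* We use Chernoff's bound: a set of mass at least p has empirical frequency at most $a<p$ with probability at most $e^{-nD(a\|p)}$. This also holds for sampling without replacement [Hoeffding, 1963]. Put $\rho=1-b/\beta$ and $\vartheta=(t/(4C_0))^2$. The hypothesis gives

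$$(1-\zeta/2)E\ge d\ln(1/\beta)+\tfrac12K_\zeta(d+\ln(1/\delta)). \tag{8}$$

*Case $\rho\le\vartheta$.* By Haussler's [1995] packing bound, $\{h:Ph>\beta\}$ splits into at most $(C/(\vartheta\beta))^d$ cells of diameter at most ϑβ in the metric $P(h\triangle h')$. In each cell fix $h'$ whose mass is within $t\rho\beta/2$ of the infimum over the cell.

Apply Lemma A.2 at $r=\vartheta\beta$, with δ/2 in place of δ. For $K_\zeta$ large, $L(r)\le E\le n\beta\rho^2$, so $w_n(r)\le t\rho\beta/4\le r/8$. On the lemma's event, every h in the cell of $h'$ has $|(\hat P-P)(h-h')|\le t\rho\beta/2$. Thus $\hat Ph\le b$ forces $\hat Ph'\le b+t\rho\beta$. By (7), the total failure probability is at most

$$\delta/2+(C/(\vartheta\beta))^de^{-(1-\zeta/4)E}.$$

By (8), this is at most δ for $K_\zeta$ large.

*Case $\rho>\vartheta$.* We use a long ghost sample, as in Komlós et al. [1992]. Let $J=\lceil8/(\zeta\vartheta^2)\rceil$ and draw $(J-1)n$ further points. A binomial variable with mean above 1 reaches its mean with probability at least 1/4 [Greenberg and Mohri, 2014], and $n\beta\ge E>1$. So if a violating h exists, then with conditional probability at least 1/4 its frequency in the pooled sample is at least $\beta'=(1-1/J)\beta>b$.

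Condition on the pooled sample and permute it at random. By Sauer's lemma, the failure probability is at most $4(eJn/d)^de^{-nD(b\|\beta')}$. Since $\partial_pD(b\|p)\le1$, (7) gives

$$nD(b\|\beta')\ge E-n\beta/J\ge(1-\zeta/4)E.$$

Also $n\le2E/(\beta\vartheta^2)$ and $(E/d)^d\le(4/\zeta)^de^{\zeta E/4}$. The failure probability is therefore at most

$$4\big(8eJ/(\zeta\vartheta^2\beta)\big)^de^{-(1-\zeta/2)E},$$

and (8) again completes the proof. □

### A.3 PROOF OF THEOREM 3.2(ii)

**Screening.** Take $C_\zeta=\max\{2K_{\zeta/2},2/t^2\}$ with $t=t(\zeta)$. Since $(1-\zeta/4)(1+\zeta)\ge1+\zeta/2$, (5) and (7) imply $\hat b\ge\beta^*+t\gamma$. Bernstein's inequality and (7) give

$$\Pr(\hat Ph^*>\beta^*+t\gamma)\le e^{-nt^2\gamma^2/(2\beta)}\le\delta.$$

Together with Lemma A.3, this shows that with probability at least $1-2\delta$,

$$h^*\in\hat{\mathcal H}\subseteq\{h:Ph\le\beta\}. \tag{9}$$

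In particular, $Q_0h\le\tau$ on $\hat{\mathcal H}$. From now on assume (9) and the events of Lemma A.2 for both samples. Their joint probability is at least $1-4\delta$.

**Padding.** If $w_n(\beta)\le\beta/8$, then $|\hat Ph-Ph|\le w_n(\beta)$ on $\hat{\mathcal H}$. Otherwise $U\equiv\beta$ and $\gamma<8w_n(\beta)$. In both cases Lemma A.1 applies and gives

$$\mathcal E(f_{\hat h})\le B+\min\{\gamma,9w_n(\beta)\}+\Gamma,\qquad\Gamma:=Q(f_{h^*}-f_{\hat h}). \tag{10}$$

**Bounding Γ.** Write $w=w_m$. If $r_0>1$, then $L(1)/m>1/(64C_0^2)$ and (6) is trivial. Otherwise $r_0=64C_0^2L(r_0)/m\ge d/m$, and hence

$$r_0\le C\big(d\ln(em/d)+\ln(1/\delta)\big)/m. \tag{11}$$

The conclusion of Lemma A.2 then holds at every scale $r\ge r_0$. For scales above 1, use $r=1$.

Let $r=\max\{\hat r,r_0\}$, $A=h^*\setminus\hat h$ and $A'=\hat h\setminus h^*$. Then

$$f_{h^*}-f_{\hat h}=(1-\theta_{\hat h})(\mathbf 1_A-\mathbf 1_{A'})+(\theta_{h^*}-\theta_{\hat h})(1-h^*),$$

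and both θ's lie in $[0,\beta]$. By the choice of $\hat g$ we have $\hat QA\le r$, so $QA\le2r$. If $\Gamma>0$, the display implies $QA'\le2r+2\beta$. Since $\hat Q(f_{h^*}-f_{\hat h})\le0$, we obtain

$$\Gamma\le w(r)+w(2r+2\beta)+\beta w(1)\le3w(r)+3w(\beta). \tag{12}$$

The second inequality uses $w(4x)\le2w(x)$ and $\beta w(1)\le w(\beta)$. Of course (12) also holds if $\Gamma\le0$.

**Hedging.** If $\hat r<r_0$, then $3w(r)=3r_0/8$, and (10)–(12) give (6).

Otherwise $r=\hat r$. Put $G=\hat g\setminus\hat h$ and $\lambda=4w(r)/r\le1/2$. Since $f_{\hat h}\le1/2$ on G, the output F is a valid detector. Lemma A.2 gives $7r/8\le QG\le2r$, and so $\bar\alpha Q_0G\le\min\{\tau,2r\}$. By (1),

$$R(F)-R(f_{\hat h})=-\lambda QG+2\lambda\bar\alpha Q_0G\le-3w(r)+16\,w(r)\min\{\tau/r,1\}.$$

The last term is at most $16w(\tau)$, because w is nondecreasing and $w(x)/x$ is nonincreasing. Add this to (10). The term $3w(r)$ of (12) cancels, leaving

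$$\mathcal E(F)\le B+\min\{\gamma,9w_n(\beta)\}+19w(\tau).\qquad∎$$

### A.4 PROOF OF PROPOSITION 4.1

Fix a source sample satisfying (9), and let $k=\lfloor m/2\rfloor$. Hanneke's [2016] learner outputs a majority vote of members of the class. Given k realizable examples, its error is at most $C(d+\ln(1/\delta'))/k$ with probability $1-\delta'$, for every $\delta'$. Its expected error is therefore at most $Cd/k$.

Run it with class $\hat{\mathcal H}$ on every labelling of the first k target points that $\hat{\mathcal H}$ realizes. This gives a list $\mathcal L$ of at most $(em/d)^d$ classifiers. Each has $Q_0g\le2\tau$, since a majority vote is at most twice the average vote. The member $g^*$ obtained from the labelling of $h^*$ has $\mathbb E\,Qg^*\ge Qh^*-Cd/m$.

On the next k points $X_1,\dots,X_k$, run exponential weights [Freund and Schapire, 1997] with $\lambda=\ln(e\ell/\tau)$. In round i, give $g\in\mathcal L$ weight $\exp(\lambda\sum_{j<i}g(X_j))$. Let $Z_i$ be the total weight and $p_i$ the weighted average of the classifiers. Define

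$$f_i=\lambda^{-1}\ln\big(1+(e^\lambda-1)p_i\big)\in[0,1],\qquad F=\frac1k\sum_{i=1}^kf_i .$$

Since $Z_{i+1}/Z_i=e^{\lambda f_i(X_i)}$, we have $\sum_if_i(X_i)\ge\sum_ig^*(X_i)-\lambda^{-1}\ln|\mathcal L|$. Taking expectations,

$$\mathbb E\,QF\ge Qh^*-Cd/m-\ln|\mathcal L|/(k\lambda).$$

Also $f_i\le e^\lambda p_i/\lambda$, so $Q_0F\le2\tau e^\lambda/\lambda=2e\ell/\lambda$.

From $\tau<\ell\le\ln(e/\tau)$ we get $\ln(em/d)\le2\ln(e/\tau)$ and $\lambda\le2\ln(e/\tau)$. Hence $\ln|\mathcal L|/k\le6\ell$ and $d/m\le2\ell/\lambda$. By (1), $\mathbb E\mathcal E(F)\le C\ell/\lambda=C\Delta(\tau)$. ∎

### A.5 PROOF OF THEOREM 3.3

Put $\omega=\eta+\min\{\eta,b\}$, so that $2\omega=\varepsilon+\min\{\varepsilon,2b\}$. In every construction, o is a point that no hypothesis flags.

**Part (i).** Take a circle of length $1+\omega$ with length measure μ, and three further points y, z, o. Let $I_a$ be the arc of length $b+\eta$ starting at a, and let $I'$ be a fixed arc of length $b'+\eta$. The class consists of all sets $h_a=I_a\cup\{z\}$ and the set $g=I'\cup\{y,z\}$. Arcs have VC dimension 3, and the extra points do not increase it. Set

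$$Q=\bar\alpha\mu+(\alpha-\bar\alpha\omega)\delta_z,$$

which is a probability measure because $\omega\le\varepsilon\le\alpha$.

Let $\kappa=b/(b+\eta)$, with $\kappa=1$ if $\eta=0$. Give P density κ on the circle, mass $(1-\kappa)(b'-b)$ at y, and the remaining mass at o. The remainder is nonnegative because $\kappa\omega\le2b(1-\kappa)$ and $b+b'\le1$. Then $Ph_a=b$ and $Pg=b'$, and every hypothesis satisfies $\mu h=Ph+\eta$.

All problems below share this P and Q. The learner's expected output f is thus the same in all of them, and its expected risk is R(f).

First take mixture proportion 1, with $Q_1=Q$ and $Q_0=P$. The minimizer is g, so this problem has type $(1,0,b')$. Hence $Qf\ge Qg-\xi$, which implies

$$\bar\alpha\,\mu f\ge\bar\alpha(b'+\eta)-\xi. \tag{13}$$

Next, for each a, take mixture proportion α and

$$Q_0=\mu-\omega\,\mathrm{Unif}(I_a),\qquad\alpha Q_1=Q-\bar\alpha Q_0,$$

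omitting the uniform term if $\omega=0$. These measures are nonnegative because $\omega\le b+\eta$. Every hypothesis has $Q_0h-Ph\in[\eta-\omega,\eta]\subseteq[-\eta,\eta]$. By (1), the risk is

$$R_a(f)=\alpha-Q(\{z\})f(z)+\bar\alpha\big(\mu f-2\omega\,\mathrm{Unif}(I_a)f\big).$$

So $h_a$ is a minimizer, and the problem has type $(\alpha,\varepsilon,b)$. For uniform a, the mean of $\mathrm{Unif}(I_a)f$ is $\mu f/(1+\omega)$. By (13), the average excess risk is at least

$$\bar\alpha\Big[\frac{1-\omega}{1+\omega}\,\mu f-(b+\eta)+2\omega\Big]\ge\bar\alpha\big[b'-b+2\omega(1-b'-\eta)\big]-\xi .$$

Since $b'+\eta\le\tau$, the claim follows. □

**A standard set system.** For a prime power q, let $V=\mathbb F_q^{d+1}$, and let $V_1,\dots,V_N$ be its hyperplanes through the origin. There are $N\ge q^d$ of them. A shattered set is linearly independent and lies in a hyperplane, so the VC dimension is at most d. Under the uniform measure the hyperplanes are pairwise independent events of probability 1/q. The functions

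$$\chi_a=(q\mathbf 1_{V_a}-1)/(q-1)$$

are therefore centred and orthogonal, and $\chi_a$ is orthogonal to $\mathbf 1_{V_{a'}}$ for $a'\ne a$.

**Part (ii).** Here Δ and ℓ are evaluated at $\tau_*$. The definition of Δ and $m\ge d$ give $\Delta\le1$ and $\Delta\ln(1+\Delta/\tau_*)\le\ell$.

Let $c=\min\{\alpha/4,\zeta/16\}$, and let q be a power of two in $(\alpha/(2\tau_*),\alpha/\tau_*]$. For $\tau_0$ small, $q\ge4$. Set

$$\sigma=\bar\alpha\tau_*,\qquad s=\omega/\tau_*\le1,\qquad t=c\Delta/\tau_*\le q/2\le q-2 .$$

Let ν be the uniform measure on V of total mass $q\sigma\le\alpha\bar\alpha$. The hypotheses are $h_a=V_a\cup\{z\}$ for a new point z. The source puts mass qb uniformly on V and the rest at o, so every hypothesis has source mass b. In problem a,

$$\bar\alpha Q_0=(1-s\chi_a)\nu+(\bar\alpha-q\sigma)\delta_o,\qquad\alpha Q_1=(1+(s+t)\chi_a)\nu+(\alpha-q\sigma)\delta_z .$$

Both measures are nonnegative. We have $Q_0h_a=\max\{b-\eta,0\}$ and $Q_0h_{a'}=b+\eta$ for $a'\neq a$, so Assumption 3.1 holds. Every detector satisfies

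$$R(f)-R(h_a)\ge(2s+t)\big(\sigma-\nu(\chi_af)\big)\ge0,\qquad(2s+t)\sigma=\bar\alpha(2\omega+c\Delta).$$

It remains to show that, for uniform a, the event $\nu(\chi_af)\ge\zeta\sigma$ has probability at most ζ.

Since $\nu\chi_a^2\le2\sigma$ and $\nu f^2\le q\sigma$, Bessel's inequality gives $\sum_a\nu(\chi_af)^2\le2q\sigma^2$. So for any f the event holds for at most $M=2q/\zeta^2$ indices.

Let $Q^a$ be the target distribution in problem a, and let $Q^\circ$ be the one obtained with $t=0$, which does not depend on a. Bounding relative entropy by its symmetrized version,

$$\mathrm{KL}(Q^a\|Q^\circ)\le t\sigma\ln\frac{1+t/2}{1-t/(2q-2)}\le2t\sigma\ln(1+t/2)\le2c\ell .$$

Fano's inequality for lists of size M bounds the probability of the event by $(2cm\ell+\ln2)/\ln(N/M)$. As $d\ge2$, we have $\ln(N/M)\ge\frac d4\ln(e/\tau_*)=m\ell/4$ for $\tau_0$ small. After decreasing $\tau_0$ again, the probability is at most $8c+\zeta/2\le\zeta$. □

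**Part (iii).** Let q be a power of two in $(1/(8\beta),1/(4\beta)]$. By continuity, choose $\beta'\in(\beta,2\beta)$ with $nD(b\|\beta')\le(1-\zeta/2)d\ln(1/\beta)$.

Take two disjoint copies $V^1,V^2$ of V and points $z_1,z_2,o$. The hypotheses are $h_{j,a}=V^j_a\cup\{z_j\}$. A shattered set lies inside one hypothesis, and contains $z_j$ only if it is a singleton. So the VC dimension is at most d.

Let $P_\circ$ put mass $q\beta'$ uniformly on each copy and the rest at o. With $\rho=1-b/\beta'$, let $P_{j,a}$ have density $1-\rho\chi_a$ on $V^j$ and density 1 elsewhere, relative to $P_\circ$. Under $P_{j,a}$, the set $h_{j,a}$ has mass b and every other hypothesis has mass $\beta'>\beta$. Problem $(j,a)$ has this source, $\alpha=1/2$, and

$$Q_0=b\,\delta_{z_j}+(1-b)\delta_{z_{3-j}},\qquad Q_1=(1-b)\delta_{z_j}+b\,\delta_{z_{3-j}}.$$

It has type $(1/2,0,b)$, with minimizer $h_{j,a}$ of risk b. The target Q is the same in all problems, and the risks for $j=1$ and $j=2$ sum to 1 for every detector. On source data from $P_\circ$, one of these two risks therefore has expectation at least 1/2. Fix that j. It suffices to show that $N^{-1}\sum_aP_{j,a}^n$ is within ζ of $P_\circ^n$ in total variation.

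By (7), and since $D(x+y\|x)\le y^2/(2x)$ for $y\ge0$,

$$K:=\mathrm{KL}(P_{j,a}\|P_\circ)\le D(b\|\beta')+\frac{\rho^2\beta'}{2(q-1)}\le\frac q{q-1}D(b\|\beta').$$

Hence $nK\le(1-\zeta/3)\ln N$ for $\beta_0$ small.

Let $\Lambda_a=dP^n_{j,a}/dP^n_\circ$ and $T=N^{1-\zeta/6}$. The one-point density lies in $[0,2]$, where $x\ln^2x\le C(x\ln x-x+1)$. So under $P_{j,a}^n$, the variable $\ln\Lambda_a$ has mean nK and variance at most CnK. Chebyshev's inequality gives

$$p:=P^n_{j,a}(\Lambda_a>T)\le C/(\zeta^2\ln N),$$

and p does not depend on a.

Orthogonality gives $\mathbb E_\circ\Lambda_a\Lambda_{a'}=1$ for $a\ne a'$. Thus $\tilde\Lambda=N^{-1}\sum_a\Lambda_a\mathbf 1\{\Lambda_a\le T\}$ has mean $1-p$ and second moment at most $1+T/N$. The total variation distance equals

$$\mathbb E_\circ\Big(1-\frac1N\sum_a\Lambda_a\Big)_+\le\mathbb E_\circ|1-\tilde\Lambda|\le\sqrt{2p+N^{-\zeta/6}}.$$

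Since $N\ge1/(8\beta)$, this is at most ζ for $\beta_0$ small. ∎

### A.6 TWO SMALL EXAMPLES

**Mixtures of hypotheses pay 2γ.** Fix $s\in(0,1)$ and $0<p<\beta$. Let $\mathcal H=\{\{z\},\{x\}\}$, $Q_0=P=p\delta_x+(1-p)\delta_o$ and $Q=\bar\alpha P+\alpha\delta_z$, where $\alpha=(1-s)\bar\alpha p$. Suppose the learner outputs a mixture with expected weight π on $\{x\}$. On this problem $\gamma=\beta$, and the expected excess risk is $\pi(2-s)\bar\alpha p$.

The same P and Q arise with mixture proportion 1. There $\gamma=\beta-p$, and the expected excess risk is $(1-\pi)s\bar\alpha p$. A large-sample guarantee $c_2\gamma$ thus forces $\pi\to1$ as $p\uparrow\beta$. Letting s and β tend to 0 gives $c_2\ge2$.

**The condition $\gamma\ge u_S$ is insufficient for (2).** Let $\mathcal H=\{\emptyset,\{x\}\}$ on $\{x,o\}$, with $Q=\delta_x$ and $\beta=1/4$. Put $a=C+\sqrt{\ln(1/\delta)/2}$, so that $u_S\le a/\sqrt n$. Consider two problems:

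- $\alpha=1$, $Q_0=P$ and $P(\{x\})=1/4-a/\sqrt n$;
- $\alpha=0$, $Q_0=\delta_x$ and $P(\{x\})=1/4+1/n$.

For large n, both have $\varepsilon=0$ and $\gamma\ge u_S$. As $n,m\to\infty$, (2) demands $f(x)\ge1-o(1)$ in the first and $f(x)\le1/2+o(1)$ in the second. It would therefore give a test between the two sources with both error probabilities at most 4δ. By the Neyman–Pearson lemma and the central limit theorem, the larger error probability of any test is asymptotically at least $\Phi(-2a/\sqrt3)$, where Φ is the standard normal distribution function. As $\delta\to0$ this is $\delta^{1/3+o(1)}$, which exceeds 4δ.
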